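# Polytopic Observers That Vary Continuously with a Real-Spectrum System: One Extra State for Every Two Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every stable $n\times n$ matrix $A$ with real eigenvalues admits a square transformation $PA=QP$ with $Q$ contracting in the $\infty$-norm, and hence a polytopic observer of order $n$. This paper asks how many rows $P$ needs if the Lyapunov function $\|Px\|_\infty$ must vary continuously with $A$. For $d$-parameter families of such matrices, in continuous time (CT) or discrete time (DT), $n+\lfloor d/2\rfloor$ rows always suffice. This number is necessary in the worst case whenever $d\le 2b(b-1)+1$, where $b=\lfloor n/2\rfloor$. The least order of one continuous design for all such matrices is $n^2/4+O(n)$. In DT, the count $n+\lfloor d/2\rfloor$ remains exact in the same range, with no continuity assumption, for transformations that depend only on the current parameter and contract at every step under slow parameter variation.

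## I. Introduction

Set-valued observers are usually designed for one fixed model. When the model depends on an operating point, neighboring designs must also fit together, since otherwise transferring an enclosure from one to the next inflates it. Ellipsoidal designs fit together at no cost, because the solution of the Lyapunov equation is continuous in the system matrix. We show that polytopic designs have a cost, and we compute it for systems with real eigenvalues.

*Literature Review.* Zhu, Pati and Yong [1] obtain time-invariant polytopic and interval observers for all detectable linear systems from the polyhedral Lyapunov functions of [2], [3]. Their transformation may need more rows than there are states. They attribute the extra rows to complex eigenvalues, as in the planar obstruction of [4], and their transformation is square for real spectra. It is built from a Jordan basis, which is discontinuous in the matrix.

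Stacking local designs with a partition of unity restores continuity, at order $(d+1)n$ for $d$ parameters. Transformations generated by an additional dynamical system [5] avoid Jordan bases but have states of their own. The facet lower bounds of [6] concern a common Lyapunov function under arbitrary switching. We know of no earlier lower bound on the number of facets forced by continuity.

Topological obstructions to continuous canonical forms are classical [7]. The closest antecedent of our lower bound is the use of Euler classes to constrain continuous fields of planar convex bodies; see [8, Sec. 4], which credits Gromov, Milman and Makeev. Our upper bound rests on a connectivity estimate like that of Kallel and Karoui [9] for spaces of finitely supported measures, but with a spanning constraint. The extension over skeleta follows Michael's method [10].

*Contributions.* We consider stable matrices with real spectrum and $n\ge2$.

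- We determine the worst-case order of a continuous design over $d$-dimensional compact polyhedra. It equals $n+\lfloor d/2\rfloor$ for $d\le 2b(b-1)+1$, a range that grows like $n^2/2$.
- We show that the least order for the whole class is $n^2/4+O(n)$, although each member needs only $n$.
- We derive the same exact count for memoryless, stepwise contracting DT observers under slow parameter variation.

The lower bounds use only symmetric matrices, and they allow the rows of $P$ to be permuted, negated, merged or discarded as the parameter moves.

## II. Preliminaries

*Notation.* The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\mu_\infty(Q)=\max_i(Q_{ii}+\sum_{j\ne i}|Q_{ij}|)$. The operator norm induced by a norm $V$ is $\|\cdot\|_V$. For a matrix with real eigenvalues $\lambda_i$, the stability margin $g$ is $-\max_i\lambda_i$ (CT) or $1-\max_i|\lambda_i|$ (DT). Let $\mathcal A_n$ be the set of $n\times n$ matrices with real spectrum and $g>0$. The group of $m\times m$ signed permutations is $\mathcal B_m$. Throughout, $n\ge2$ and $b=\lfloor n/2\rfloor$.

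**Definition 1 (Lift [1]).** A *lift of order $m$* of $A$ is a pair $(P,Q)$, with $P\in\mathbb R^{m\times n}$ of rank $n$, such that $PA=QP$ and $\mu_\infty(Q)<0$ (CT) or $\|Q\|_\infty<1$ (DT).

Appending zero rows raises the order of any lift.

**Lemma 1.** Let $P$ have rank $n$, and let $V(x)=\|Px\|_\infty$.

(a) If $\|P'x\|_\infty\le\rho V(x)$ for all $x$, then $P'=QP$ with $\|Q\|_\infty\le\rho$.

(b) $P$ extends to a lift of $A$ if and only if $\|I+hA\|_V<1$ for some $h>0$ (CT), or $\|A\|_V<1$ (DT).

(c) If $A$ and $P$ depend continuously on a point of a metric space and each $P$ extends to a lift, then $Q$ can be chosen continuously.

*Proof.* Part (a) holds because the dual unit ball of $V$ is the convex hull of the rows of $\pm P$. For (b), apply (a) to $P(I+hA)$ or $PA$, noting that $\mu_\infty(Q)<0$ exactly when $\|I+hQ\|_\infty<1$ for some $h>0$. For (c), if $Q_0$ works at one point, then $Q_0+(PA-Q_0P)P^\dagger$ works nearby. The constraints on $Q$ are convex, so a partition of unity finishes the proof. ∎

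We use the following standard facts. Cohomology is Čech (equivalently, Alexander–Spanier) cohomology, with rational coefficients unless stated otherwise. The spaces in (F1) and (F2) are compact metric; see [11].

**(F1)** For a finite group action, $H^*(X/\Gamma)$ is the invariant part of $H^*(X)$. A surjection with contractible fibers induces an isomorphism in cohomology.

**(F2)** A class that vanishes on a closed set vanishes on a neighborhood of it.

**(F3)** The space $\mathrm{Gr}^+(q)$ of oriented planes in $\mathbb R^q$ is a complex quadric. Its cohomology has the basis $1,e,\dots,e^{q-2}$, where $e$ is the tautological Euler class, together with one more class when $q$ is even. That class is negated by reflections of $\mathbb R^q$. The classes invariant under reversing the plane's orientation are spanned by the even powers of $e$.

**(F4)** (Minkowski [12, Ch. 8].) Every even finite measure $\nu$ on $\mathbb S^{n-1}$ with spanning support is the surface area measure of a unique origin-symmetric convex body $B(\nu)$. The map $\nu\mapsto B(\nu)$ is continuous from the weak to the Hausdorff topology. If $\nu$ has finite support, then $B(\nu)$ is a polytope whose facet normals are the atoms of $\nu$.

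## III. Problem Formulation

Consider the CT or DT system
$$x^+=F(\theta)x+w,\qquad y=C(\theta)x+v,$$
with a known parameter $\theta\in\Theta$ and bounded noises $w,v$. A gain $L(\theta)$ is given, and $A(\theta)=F(\theta)-L(\theta)C(\theta)$ is continuous with values in $\mathcal A_n$.

For fixed $\theta$, a lift of $A$ gives
$$z^+=Qz+P(Ly+w-Lv),\qquad z=Px.$$
The embedding system of [1, Sec. IV-B] then propagates $m$ intervals $\underline z\le z\le\overline z$. Their widths obey a linear system whose matrix has the same $\mu_\infty$ (CT) or $\infty$-norm (DT) as $Q$, so they are input-to-state stable.

**Definition 2.** A *continuous design of order $m$* assigns to each $\theta$ a lift of order $m$ of $A(\theta)$ such that $V_\theta(x)=\|P(\theta)x\|_\infty$ is continuous in $(\theta,x)$.

Thus the polytope $\{V_\theta\le1\}$ must vary continuously, but the individual rows need not.

**Problem 1.** Find (i) the least order $m(n,d)$ that suffices for every continuous family in $\mathcal A_n$ over a compact polyhedron of dimension at most $d$, and (ii) the least order $m(n)$ of a continuous design on $\mathcal A_n$ itself.

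## IV. Minimal Order of Continuous Designs

We first construct designs, then prove a matching obstruction, and finally let the parameter vary in time. Two topological lemmas are proved in the Appendix.

### A. Construction of Continuous Designs

We describe polytopes by measures on the lines of $\mathbb R^n$, viewed also as even measures on the sphere. Let $\langle p\rangle$ be the atom of mass $|p|^2$ at the line $\mathbb Rp$, with $\langle0\rangle=0$. For $\nu=\sum_i\langle p_i\rangle$ and a linear map $T$, put
$$M(\nu)=\int uu^\top d\nu=\sum_i p_ip_i^\top,\qquad T_*\nu=\sum_i\langle Tp_i\rangle .$$

Given an orthogonal decomposition $\mathbb R^n=\bigoplus_j E_j$, let $\mathcal N_m$ be the space of measures with at most $m$ atoms, each a line in some $E_j$, and with $M(\nu)\succ0$. Let $\mathcal I_m$ be the subspace where $M(\nu)=I$. The maps $\nu\mapsto (M(\nu)^{-t/2})_*\nu$, $0\le t\le1$, retract $\mathcal N_m$ onto $\mathcal I_m$.

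**Lemma 2.** For $m\ge n$, the space $\mathcal I_m$ is $2(m-n)$-connected.

To handle colliding eigenvalues, we allow approximate eigenvectors. For symmetric $S\in\mathcal A_n$, let $\Phi(S,\epsilon)$ consist of the measures with at most $m$ atoms such that $\|M(\nu)-I\|\le\epsilon$ and the unit vector $u$ of each atom satisfies
$$\min_\lambda|Su-\lambda u|\le\epsilon\, g(S).$$

**Lemma 3.** If $\epsilon\le(20n)^{-2}$ and $j\le2(m-n)$, then every map $\mathbb S^j\to\Phi(S,\epsilon)$ is null-homotopic in $\Phi(S,10n\sqrt\epsilon)$.

*Proof.* Put $\gamma=\sqrt\epsilon$ and $g=g(S)$. Cut the ordered spectrum of $S$ at every gap larger than $\gamma g$, and let the $E_i$ be the resulting spectral subspaces. Every unit vector in an $E_i$ has residual at most $n\gamma g$.

Suppose $|Su-\lambda u|\le\epsilon g$. Then $\lambda$ is within $\epsilon g$ of one group of eigenvalues and at least $\gamma g/2$ from all others. Hence $u$ is within $2\gamma$ of a unique $E_i$, and the index $i$ is locally constant in $u$.

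Move the vector of each atom linearly to its projection on that $E_i$. The normalized residual stays at most $2\epsilon g$. Since the total mass is at most $2n$, the matrix $M$ changes by at most $8n\gamma$. The map now takes values in $\mathcal N_m$. Retract it into $\mathcal I_m$, which does not increase $\|M-I\|$, and apply Lemma 2. All stages lie in $\Phi(S,10n\gamma)$. ∎

**Theorem 1 (Sufficiency).** In CT and DT,
$$m(n,d)\le n+\lfloor d/2\rfloor,\qquad m(n)\le n+\lfloor n(n+1)/4\rfloor.$$

*Proof.* The even measures with $\|M(\nu)-I\|\le1/2$ form a compact set. By (F4), their bodies all contain a centered ball of some radius $r_0>0$ and lie in one of radius $r_1$. Put $\epsilon_*=r_0/(4r_1)$.

*Step 1: Symmetrization.* We find a continuous invertible $T(A)$ on $\mathcal A_n$ such that
$$TAT^{-1}=S+K,\qquad S=S^\top\in\mathcal A_n,\quad K=-K^\top,\quad \|K\|\le\epsilon_*g(S). \tag{1}$$
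Take $T=G^{1/2}$ with $G\succ0$, and write $g=g(A)$. The condition $g(S)>g/2$ is equivalent to
$$GA+A^\top G\prec-gG\ \ \text{(CT)},\qquad \pm(GA+A^\top G)\prec(2-g)G\ \ \text{(DT)}.$$
The condition $\|K\|<\epsilon_*g/2$ is equivalent to
$$\begin{bmatrix}\epsilon_*gG&GA-A^\top G\\ A^\top G-GA&\epsilon_*gG\end{bmatrix}\succ0 .$$
These conditions are convex in $G$ and open in $A$. They are feasible, since a triangular form of $A$ can be scaled to be arbitrarily close to diagonal. A partition of unity gives a continuous $G(A)$.

*Step 2: Selection of measures.* Let $S(\theta)\in\mathcal A_n$ be a continuous symmetric family on a locally finite simplicial complex of dimension at most $d$, and let $m=n+\lfloor d/2\rfloor$. We find a continuous $\nu(\theta)\in\Phi(S(\theta),\epsilon_*)$.

Define $\epsilon_{j+1}=80n\sqrt{\epsilon_j}$, with $\epsilon_0>0$ so small that $\epsilon_d\le\min\{\epsilon_*,(40n)^{-2}\}$. Subdivide until $\|S(\theta)-S(\theta')\|\le\epsilon_0g(S(\theta))$ whenever $\theta,\theta'$ lie in one simplex. Since $g$ is 1-Lipschitz on symmetric matrices, such points satisfy
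$$\Phi(S(\theta),\epsilon)\subset\Phi(S(\theta'),4\epsilon),\qquad \epsilon_0\le\epsilon\le1/2. \tag{2}$$

At each vertex, take the measure of an orthonormal eigenbasis. Suppose $\nu(\theta)\in\Phi(S(\theta),\epsilon_j)$ has been chosen on the $j$-skeleton, with $j<d$. Take a $(j+1)$-simplex and a point $\theta_0$ in it. By (2), its boundary maps into $\Phi(S(\theta_0),4\epsilon_j)$. Since $j\le d-1\le2(m-n)$, Lemma 3 extends the map over the simplex within $\Phi(S(\theta_0),20n\sqrt{\epsilon_j})$. Applying (2) again gives $\nu(\theta)\in\Phi(S(\theta),\epsilon_{j+1})$, which completes the induction.

*Step 3: From measures to lifts.* Let $\nu\in\Phi(S,\epsilon_*)$ have atoms $\pm u_i$, and let $h_i\ge r_0$ be the distances of the corresponding facets of $B(\nu)$ from the origin. Let $P$ have the rows $u_i^\top/h_i$. Then $\|Px\|_\infty$ is the norm with unit ball $B(\nu)$, so it is continuous in $\nu$.

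Put $\lambda_i=u_i^\top Su_i$, which minimizes the residual of $u_i$. By (1), each row of $P(S+K)-\operatorname{diag}(\lambda_i)P$ has Euclidean norm at most $2\epsilon_*g(S)/r_0$. Since $|x|\le r_1\|Px\|_\infty$, Lemma 1(a) gives
$$P(S+K)=QP,\qquad \|Q-\operatorname{diag}(\lambda_i)\|_\infty\le g(S)/2 .$$
We have $\lambda_i\le-g(S)$ in CT and $|\lambda_i|\le1-g(S)$ in DT. Hence $(PT,Q)$ is a lift of $A$.

For the first bound, apply Step 2 to $S(A(\theta))$. For the second, apply it to the identity family on the open set of stable symmetric matrices, which has dimension $n(n+1)/2$, and compose with $A\mapsto S(A)$. ∎

### B. A Matching Obstruction

Let $\Theta$ be a compact metric space carrying continuous fields $E_1(\theta),\dots,E_b(\theta)$ of mutually orthogonal oriented planes in $\mathbb R^{2b}\subset\mathbb R^n$. Denote their Euler classes by $e_j$. For $\kappa>1$, let $A_\kappa(\theta)$ act as $-\kappa^j$ on $E_j(\theta)$ and, if $n$ is odd, as $-\kappa^{b+1}$ on the last coordinate axis. Fix a monomial
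$$\omega=e_1^{a_1}\cdots e_b^{a_b},\qquad a_2,\dots,a_b\text{ even},\qquad k=\textstyle\sum_ja_j\ge1. \tag{3}$$

As $\kappa$ grows, the slow subspaces of any lift approach a rigid form. Call a subspace of $\mathbb R^m$ *split* if it has a basis of vectors with disjoint supports. Limits of split subspaces are split.

Let $Z$ be the compact space of tuples $(\Lambda,U_1,\dots,U_b)$, where $\Lambda$ is a symmetric $m\times m$ matrix with spectrum in $[1,b+1]$ and $U_j\in\mathrm{Gr}^+(m)$. Let $W_t(\Lambda)$ be the sum of the eigenspaces with eigenvalue at most $t$. Define the closed subset $Y\subset Z$ by three conditions:

1. Every $W_t(\Lambda)$ is split.
2. $U_j\subset\ker(\Lambda-jI)$ for each $j$.
3. If $n$ is odd, then $b+1$ is an eigenvalue of $\Lambda$.

We also write $\omega$ for the monomial (3) in the Euler classes of the $U_j$.

**Lemma 4.** If $n\le m<n+k$, then $\omega$ vanishes on $Y$.

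**Theorem 2 (Obstruction).** There is a $\kappa_0$, depending only on $n$ and the exponents in (3), with the following property. If $\kappa\ge\kappa_0$ and $A_\kappa$ has a continuous CT design of order $n+k-1$, then $\omega=0$ in $H^{2k}(\Theta)$.

*Proof.* Put $m=n+k-1$.

*Step 1: Labelling the facets.* Consider the compact space
$$\widetilde\Theta=\{(\theta,P)\in\Theta\times\mathbb R^{m\times n}:\ \|Px\|_\infty=V_\theta(x)\text{ for all }x\}.$$
Suppose the dual unit ball $D$ of $V_\theta$ has $r$ pairs of vertices. The rows of $P$ must include one vertex from each pair, and the other rows are arbitrary in $D$. Hence the fiber of $\widetilde\Theta/\mathcal B_m\to\Theta$ is $D^{m-r}/\mathcal B_{m-r}$, which is contractible.

By (F1), $H^*(\Theta)\to H^*(\widetilde\Theta)$ is injective. By Lemma 1(b) and (c), there is a continuous $Q$ on $\widetilde\Theta$ such that $(P,Q)$ is a lift.

*Step 2: A map to $Z$.* Let $\Sigma=(QQ^\top)^{1/2}$, with spectral projectors $\Pi_{\le\alpha}$ and $\Pi_{\ge\beta}$. For $s>0$ put $R_s=s(sI-Q)^{-1}$. Since $\mu_\infty(Q)<0$, we have $\|R_s\|_\infty\le1$, and so $\|R_s\|\le\sqrt m$.

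We also have $QR_s=R_sQ=s(R_s-I)$, $\|\Pi_{\le\alpha}Q\|\le\alpha$ and $\|Q^{-1}\Pi_{\ge\beta}\|\le1/\beta$. Therefore
$$\|\Pi_{\le\alpha}(R_s-I)\|\le\sqrt m\,\frac{\alpha}{s},\qquad \|R_s\Pi_{\ge\beta}\|\le2\sqrt m\,\frac{s}{\beta}. \tag{4}$$

Put $c=7\sqrt m$. If $Qf=-sf$ with $f\ne0$, then $f$ has a nonzero $\Sigma$-spectral component in $(s/c,cs)$. Otherwise, $|\Pi_{\le s/c}f|\le|f|/c$ and (4) would give
$$|f|/2=|R_sf|\le3\sqrt m\,|f|/c=3|f|/7.$$

Fix a continuous function $\phi\ge0$ that is positive exactly on $(1/c,c)$. Since $Q=-\kappa^j$ on $PE_j$, the map $\phi(\Sigma/\kappa^j)P$ is injective on $E_j$. Let $U_j$ be its image, with the induced orientation. Let $\Lambda$ be $\log_\kappa\Sigma$ with its eigenvalues clipped to $[1,b+1]$. This defines a continuous map $\widetilde\Theta\to Z$, under which the bundle $U_j$ pulls back to $E_j$.

*Step 3: The image approaches $Y$.* Consider any convergent sequence of points obtained in this way, with $\kappa\to\infty$. We show that its limit lies in $Y$.

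For $u\in U_j$, we have $|(\Lambda-jI)u|\le|u|\log_\kappa c$, which gives condition 2 in the limit. Condition 3 follows from the same spectral estimate for the eigenvalue $-\kappa^{b+1}$.

For condition 1, it suffices to take $t\in(1,b+1)$ outside the spectrum of the limit $\Lambda$. Apply (4) with $s=\kappa^t$, $\alpha=\kappa^{t-\delta}$ and $\beta=\kappa^{t+\delta}$, for a small fixed $\delta>0$. Eventually $\Pi_{\le\alpha}+\Pi_{\ge\beta}=I$, and $\Pi_{\le\alpha}$ tends to the orthogonal projector $\Pi$ onto $W_t(\Lambda)$. Along a subsequence $R_s\to R$, and then
$$\Pi R=\Pi,\qquad R\Pi=R,\qquad\|R\|_\infty\le1 .$$

Thus $R^\top$ is an $\ell_1$-contractive projection onto $W_t(\Lambda)$. Such a range is split, by a classical argument (cf. [13]). Let $w$ be an extreme point of its $\ell_1$ unit ball. The identity $w=R^\top w$ forces column $i$ of $R^\top$ to equal $\operatorname{sgn}(w_i)w$ whenever $w_i\neq0$. So two extreme points either have disjoint supports or agree up to sign.

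By Lemma 4 and (F2), $\omega$ vanishes on a neighborhood of $Y$. By compactness of $Z$, the map of Step 2 takes values in this neighborhood once $\kappa$ exceeds some $\kappa_0$, which is independent of $\Theta$ and of the design. Hence $\omega$ vanishes on $\widetilde\Theta$, and by Step 1 it vanishes on $\Theta$. ∎

**Theorem 3 (Minimal Order).** In CT and DT,
$$m(n,d)=n+\lfloor d/2\rfloor\qquad\text{for }0\le d\le2b(b-1)+1,$$
and
$$n+b(b-1)\le m(n)\le n+\lfloor n(n+1)/4\rfloor .$$
In particular, $m(n)=n^2/4+O(n)$.

*Proof.* The upper bounds are Theorem 1, and order at least $n$ is always needed. It remains to force order $n+k$ with $2k$ parameters, for $1\le k\le b(b-1)$.

Consider the manifold of positively oriented decompositions $\mathbb R^{2b}=E_1\oplus\dots\oplus E_b$ into orthogonal oriented planes. It is a tower of bundles with fibers $\mathrm{Gr}^+(2b),\dots,\mathrm{Gr}^+(4)$. By (F3) and integration along the fibers,
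$$\prod_j e_j^{2(b-j)}\ne0.$$
The exponents sum to $b(b-1)$. For each $k$ in the stated range, this product therefore has a divisor $\omega$ of the form (3), and $\omega\neq0$.

Let $\Theta$ be the $2k$-skeleton of a triangulation of the manifold. Restriction to $\Theta$ is injective in degree $2k$, so Theorem 2 gives the CT bound. For DT, use $I+hA_\kappa$ with $h=\kappa^{-b-1}$. A DT lift $(P,Q)$ of this matrix yields the CT lift $(P,(Q-I)/h)$ of $A_\kappa$. Taking $k=b(b-1)$ gives the bound on $m(n)$. ∎

### C. Slowly Varying Parameters

In DT, continuity can be replaced by an operational requirement. A *scheduled design of order $m$* is an arbitrary map $\theta\mapsto P(\theta)\in\mathbb R^{m\times n}$ of rank $n$ for which there are $\delta>0$ and $\rho<1$ such that
$$P(\theta')A(\theta)=Q(\theta',\theta)P(\theta),\qquad\|Q(\theta',\theta)\|_\infty\le\rho, \tag{5}$$
whenever $\operatorname{dist}(\theta,\theta')\le\delta$.

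The embedding system for $z_t=P(\theta_t)x_t$ then encloses the state along every parameter path with steps at most $\delta$. Its widths $\varepsilon_t$ satisfy $\|\varepsilon_{t+1}\|_\infty\le\rho\|\varepsilon_t\|_\infty$ plus the noise contribution.

**Theorem 4 (Scheduled Observers).** In DT, every continuous family in $\mathcal A_n$ over a compact polyhedron of dimension at most $d$ has a scheduled design of order $n+\lfloor d/2\rfloor$. For $d\le2b(b-1)+1$, some such family of symmetric matrices has none of smaller order.

*Proof.* For a continuous design, $\max_{x\ne0}V_{\theta'}(A(\theta)x)/V_\theta(x)$ is continuous in $(\theta,\theta')$ and less than 1 on the diagonal. Compactness and Lemma 1(a) give (5).

For the converse, let $k=\lfloor d/2\rfloor\ge1$ and $m=n+k-1$. Take $\Theta$, $\omega$ and $\kappa\ge\kappa_0$ as in the proof of Theorem 3, and put $B=A_\kappa+I$. The spectral projectors of $B$, and $B$ itself, are fixed polynomials in $e^B$. They therefore have norm at most some $c_1=c_1(n,\kappa)\ge1$ in every norm that is nonincreasing along the flow of $B$. Put $c_2=2n^{3/2}c_1$.

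Let $\mathcal Z$ be the compact space of pairs $(\theta,V)$ such that $V=\|P\cdot\|_\infty$ has $m$ rows, is nonincreasing along the flow of $B(\theta)$, and is within a factor $c_2$ of $|\cdot|$. Give norms the uniform metric on the unit sphere.

At each vertex $x$ of the unit ball of such a $V$, the vector $Bx$ lies in the tangent cone. Hence $\|I+\tau B\|_V\le1$ for small $\tau>0$, and $\|I+\frac{\tau}{1+\tau}A_\kappa\|_V<1$. So $(\theta,V)\mapsto V$ is a continuous design for $A_\kappa$ over $\mathcal Z$. By Theorem 2, $\omega$ vanishes on $\mathcal Z$.

Represent $\omega$ by an Alexander–Spanier cocycle on $\Theta$. Its pullback to $\mathcal Z$ equals the coboundary of some cochain on all tuples of diameter less than some $\epsilon>0$. It follows that no section $\Theta\to\mathcal Z$, continuous or not, sends all sufficiently close pairs to pairs at distance less than $\epsilon$. Composing the cochain with such a section would give $\omega=0$ on $\Theta$.

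Now choose $h>0$ with
$$h\le\kappa^{-b-1},\qquad c_1h\le1/2,\qquad 4c_1c_2h<\epsilon.$$
Suppose $A=I+hB$ has a scheduled design of order $m$. Taking $\theta'=\theta$ in (5) shows that $V_\theta$ is nonincreasing along the flow $e^{tB}=e^{-t/h}e^{tA/h}$. For $\operatorname{dist}(\theta,\theta')\le\delta$, we then have
$$V_{\theta'}(x)\le V_\theta(A(\theta)^{-1}x)\le(1+2c_1h)V_\theta(x). \tag{6}$$

By (6), John's theorem and a partition of unity, there are continuously varying Euclidean norms $N_\theta$ within a factor $2\sqrt n$ of $V_\theta$. Let $T(\theta)$ preserve each eigenspace of $B(\theta)$, be symmetric positive definite on it, and satisfy $N_\theta(Tx)=|x|$ there. This map is continuous and commutes with $B(\theta)$.

The bound on the spectral projectors gives $(\theta,V_\theta\circ T(\theta))\in\mathcal Z$. By (6) and uniform continuity of $T$, sufficiently close parameters have images at distance less than $\epsilon$. This is a section of the excluded kind. ∎

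## V. Illustrative Examples

*1) An affine family on a ball.* On $\mathbb R^4=\mathbb C^2$, for $\theta\in\mathbb R^3$ with $|\theta|\le1$, let
$$A(\theta)=-\frac{\kappa^2+\kappa}{2}I+\frac{\kappa^2-\kappa}{2}\begin{bmatrix}\theta_3&\theta_1-\mathrm i\theta_2\\ \theta_1+\mathrm i\theta_2&-\theta_3\end{bmatrix}.$$
Each matrix is symmetric and Hurwitz, so it has a lift of order 4. On the unit sphere, the family is $A_\kappa$ and $E_1$ is the Hopf bundle, for which $e_1\neq0$. For large $\kappa$, Theorem 2 excludes a continuous design of order 4. Theorem 1 gives one of order 5 for every $\kappa>1$.

*2) Ten states.* Theorem 3 gives $m(10,d)=10+\lfloor d/2\rfloor$ for $d\le41$, and $30\le m(10)\le37$.

*3) Continuous entries.* Putzer's recursion [14] gives an explicit design in which $P$ and $Q$ themselves are continuous. Order the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and set
$$\tau=g(A)/2,\qquad P_0=I,\qquad P_j=P_{j-1}(A-\lambda_jI)/\tau.$$
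Then $P_{j-1}A=\lambda_jP_{j-1}+\tau P_j$ and $P_n=0$. Stacking $P_0,\dots,P_{n-1}$ gives a lift of order $n^2$ on all of $\mathcal A_n$. By Theorem 3, no such formula can improve on this by more than a factor $4+o(1)$.

## VI. Conclusion and Future Work

For real spectra, a square transformation exists at each operating point, but continuity costs one extra state per two parameters in the worst case. This count is exact for up to about $n^2/2$ parameters.

The lower bounds use widely separated eigenvalues and a prescribed observer gain. They do not cover transformations with memory. Open questions include the linear term of $m(n)$, the leading constant when $P$ must be entrywise continuous, and the corresponding order for complex spectra.

## Appendix

### A. Proof of Lemma 2

A measure with at most $m$ atoms is determined by its moments of degree $4m$. These moments embed $(\mathcal I_m,\mathcal I_{m-1})$ as a pair of compact semialgebraic sets, so it is a polyhedral pair.

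Say that a locally compact semialgebraic set has *depth at least $c$* if its compactly supported cohomology vanishes below degree $c$ for every local coefficient system. This property obeys three rules:

- It holds if it holds for a closed subset and its complement, by the long exact sequence.
- Depths of base and fiber add in a fiber bundle, by the Leray spectral sequence.
- It descends from a finite covering space. Indeed, a local system embeds in the direct image of its pullback, the quotient is again a local system, and one inducts on the degree.

*Step 1: Configurations.* Let $\Omega(q,r)$ be the set of $r$-tuples of nonzero, pairwise nonparallel vectors in $\mathbb R^q$ with $\sum_ip_ip_i^\top=I$. We show by induction on $r$ that it has depth at least $2(r-q)$. This is trivial if $r\le q$, and the set is empty if $r>q=0$.

The closed subset $|p_r|=1$ is a bundle over $\mathbb S^{q-1}$ with fiber $\Omega(q-1,r-1)$, so it has the required depth.

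On its complement, apply $(I-p_rp_r^\top)^{-1/2}$ to all the vectors. This identifies the complement with the set of pairs consisting of a tuple in $\Omega(q,r-1)$ and a vector outside the lines of that tuple. That set is a bundle over $\Omega(q,r-1)$ with fiber
$$\mathbb R\times\big(\mathbb S^{q-1}\setminus\{2(r-1)\text{ points}\}\big).$$
The second factor has no compact component, so the fiber has depth at least 2. This proves the claim.

Choosing an order and signs for the atoms gives a finite cover of $\mathcal I_m\setminus\mathcal I_{m-1}$. The cover is a disjoint union of products $\prod_j\Omega(\dim E_j,r_j)$ with $\sum_jr_j=m$. Hence, for every local system $\mathcal L$,
$$H^p(\mathcal I_m,\mathcal I_{m-1};\mathcal L)=0\qquad\text{for }p<2(m-n). \tag{7}$$

*Step 2: Homology.* By (7), the restriction $H^p(\mathcal I_{m+n})\to H^p(\mathcal I_m)$ is onto for $p\le2(m-n)$, with coefficients in any field. The inclusion $\mathcal I_m\subset\mathcal I_{m+n}$ is null-homotopic, along segments to a fixed measure in $\mathcal I_n$. So the reduced integral homology of $\mathcal I_m$ vanishes through degree $2(m-n)$. In particular, $\mathcal I_m$ is connected.

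*Step 3: Fundamental group.* We show by induction on $n$ that $\mathcal I_m$ is simply connected for $m>n$. In dimension 1 it is a point. In higher dimension, choose a unit vector $u$ in some $E_j$. The homotopy
$$\nu\longmapsto(I-tuu^\top)_*\nu+t\langle u\rangle,\qquad0\le t\le1,$$
deforms the inclusion $\mathcal N_{m-1}\subset\mathcal N_m$ to a map that factors through the space $\mathcal N_{m-1}$ of $u^\perp$. That space is simply connected by induction. So $\pi_1(\mathcal I_{m-1})\to\pi_1(\mathcal I_m)$ is trivial.

Let $\mathcal L$ be the local system of all rational-valued functions on $\pi_1(\mathcal I_m)$. Its sections over $\mathcal I_m$ are the constant functions, while its sections over $\mathcal I_{m-1}$ are all functions. By (7) with $p=1$, restriction of sections is onto. Therefore $\pi_1(\mathcal I_m)$ is trivial, and the Hurewicz theorem completes the proof. ∎

### B. Proof of Lemma 4

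Let $\Gamma=\mathcal B_m\times\{\pm1\}^{b-1}$ act on $Y$ by signed permutations and by reversing the orientations of $U_2,\dots,U_b$. The class $\omega$ is invariant and has degree $2k>2(m-n)$. By (F1), it suffices to prove that
$$H^p(Y/\Gamma)=0\qquad\text{for }p>2(m-n). \tag{8}$$

*Step 1: Split flags.* Let $\mathcal F$ be the space of flags of split subspaces of $\mathbb R^m$ with prescribed dimensions. We show by induction on the number of proper subspaces that $\mathcal F/\mathcal B_m$ is contractible. If there are none, it is a point.

The largest proper subspace has an orthonormal basis $w_1,\dots,w_r$ with disjoint supports, unique up to order and signs. In this basis, the smaller subspaces form a split flag in $\mathbb R^r$. In each $w_i$, keep one entry of largest modulus, multiply the other entries by $t\in[0,1]$, and renormalize. Carry the smaller subspaces along.

Two tied entries of $w_i$ are exchanged by a signed transposition that fixes the original flag. So this deformation is well defined modulo $\mathcal B_m$. It is continuous because it is induced from a continuous map on the compact space of flags with chosen bases and entries. At $t=1$ it is the identity. At $t=0$ it factors through the space of shorter split flags in $\mathbb R^r$ modulo $\mathcal B_r$, which is contractible by induction.

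*Step 2: Fixed spectrum.* Let $Y_0\subset Y$ be the set where $\Lambda$ has a given spectrum, and put $q_j=\dim\ker(\Lambda-jI)\ge2$. The subspaces $W_t(\Lambda)$ define a map $Y_0/\Gamma\to\mathcal F/\mathcal B_m$. Each fiber is the quotient of $\prod_j\mathrm{Gr}^+(q_j)$ by the orientation reversals and the stabilizer of a flag.

That stabilizer contains an element acting as a reflection on $W_1(\Lambda)=\ker(\Lambda-I)$. To see this, negate the coordinates in the support of one vector of its disjointly supported basis. This preserves every larger split subspace, because that support is a union of supports of the larger subspace's basis vectors.

By (F1) and (F3), the global classes
$$e_1^{i_1}\cdots e_b^{i_b},\qquad0\le i_j\le q_j-2,\quad i_2,\dots,i_b\text{ even},$$
therefore restrict to a basis of the cohomology of every fiber. The Leray sheaves of the map are thus constant, and its base is contractible by Step 1. Hence
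$$H^p(Y_0/\Gamma)=0\qquad\text{for }p>2\sum_j(q_j-2).$$

*Step 3: Varying spectrum.* Partition the ordered spectra according to which eigenvalues coincide and where they lie relative to the integers $1,\dots,b+1$. Each part is an open cell whose dimension $\ell$ is the number of distinct noninteger eigenvalues. Over this cell, $Y/\Gamma$ is the product of the cell with $Y_0/\Gamma$.

Counting eigenvalues, including the one required when $n$ is odd, gives
$$\ell+\sum_jq_j+(n-2b)\le m,\qquad\text{that is,}\qquad \ell+\sum_j(q_j-2)\le m-n .$$
The compactly supported cohomology of each product therefore vanishes above degree
$$\ell+2\sum_j(q_j-2)\le2(m-n).$$
Filtering by the dimension of the cells and using the long exact sequences proves (8). ∎
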